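\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\stackrel{\PP}{\to}}
\allowdisplaybreaks
\title{\textbf{Asymptotically mixed normal estimation of the damping factor of an SPDE with multiplicative noise in two space dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a semilinear parabolic stochastic partial differential equation (SPDE) on the unit square, observed at $N$ times and $m\asymp N$ sites. The driving $Q$-Wiener process has an unknown damping parameter $\alpha\in(0,2)$, and the reaction and noise coefficients are unknown smooth functions of time, space and the solution. We construct an estimator of $\alpha$ that has a centred mixed normal limit at the rate $\sqrt{mN}$, together with a consistent estimator of its variance. We also show that, under multiplicative noise, the ratio of quadratic variations at two scales estimates $\alpha\in(0,1)\setminus\{1/2\}$ with an error of exact order $N^{-\alpha}$.

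\begin{center}\textbf{Keywords and phrases}\end{center}
Damping factor, high frequency spatio-temporal data, multiplicative noise, $Q$-Wiener process, Richardson extrapolation, stable central limit theorem.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$. The subject of this paper is the SPDE
\begin{align}
\dd X_t(x)&=\bigl\{\theta\nabla^2X_t(x)+\vartheta\cdot\nabla X_t(x)+f(t,x,X_t(x))\bigr\}\dd t\nonumber\\
&\qquad+\sigma(t,x,X_t(x))\,\dd W_t^Q(x),\qquad (t,x)\in[0,1]\times D,\label{spde}
\end{align}
with $X_0=\xi$ and $X_t=0$ on $\pd D$. The diffusivity $\theta>0$, the advection vector $\vartheta\in\RR^2$ and the functions $f$ and $\sigma$ are unknown. The eigenvalues of $Q$ decay like the power $-\alpha$ of those of the Laplacian, and the goal is to estimate the damping parameter $\alpha$.

For high frequency inference in one space dimension we refer to Bibinger and Trabs \cite{BT}, and to Hildebrandt and Trabs \cite{HT,HT2}, who used increments in space and time simultaneously. In two dimensions, Tonaki, Kaino and Uchida \cite{TKU} estimated $\alpha\in(0,2)$ by comparing squared triple increments at two scales. For linear $f$ and constant $\sigma$, they proved that the error is $\OO_\PP((mN)^{-1/2})$ when there are $N$ times and $m\asymp N$ sites. They used this estimator to estimate the coefficients in \cite{TKU25}, and gave a version with overlapping increments and small noise in \cite{TKU26}. These results on $\alpha$ are bounds in probability and concern additive noise. Limit distributions are available for estimators based on temporal increments, at slower rates. Bossert \cite{Bos} treated additive noise with $\alpha<1$ and $m=\OO(N^{\varrho})$, $\varrho<(1-\alpha)/4$. Chong \cite{Ch20} obtained the rate $\sqrt N$ from finitely many sites under a sufficiently regular random volatility. In \cite{Ch19} he proved a central limit theorem at the rate $\sqrt N$ for power variations under multiplicative noise, in a range that corresponds to $1/2<\alpha<1$.

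In this paper we strengthen the theorem of \cite{TKU} in two ways. First, we obtain the rate $\sqrt{mN}\asymp N$ for the nonlinear equation \eqref{spde}, for every $\alpha\in(0,2)$ and without estimating $f$ or $\sigma$. Second, we replace boundedness in probability by a centred limit law with an estimable variance, which gives confidence intervals. The estimator uses more than two scales. Two scales are not enough: we prove that for $\alpha<1$, $\alpha\ne1/2$, multiplicative noise reduces the rate of the two-scale ratio to $N^\alpha$.

Cancelling bias by combining scales is the classical idea of Richardson extrapolation. See \cite{LLX} for its use in volatility estimation, and \cite{CHLRS} for bias terms whose exponents depend on an unknown roughness parameter. The main work here is to determine which exponents occur. We iterate an It\^o formula of mild type (cf.\ \cite{DJR}) and analyse the resulting integrals in the coordinates that Hepp \cite{Hepp} used for Feynman integrals. Two further terms appear at the order of the limit law and cancel each other. Cancellations of this kind were discovered by Chong \cite{Ch19} for temporal variations.

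Section \ref{sec2} defines the estimator and states the results. Section \ref{sec3} applies them to two models. All proofs are in Section \ref{sec4}.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
For $l\in\mathbb N^2$ and $x=(x^1,x^2)$, put
\[
\rho(x)=\ee^{-\vartheta\cdot x/(2\theta)},\quad
e_l(x)=2\rho(x)\sin(\pi l_1x^1)\sin(\pi l_2x^2),\quad
\mu_l=\pi^2|l|^2+\mu_0 .
\]
The driving process is that of \cite{TKU}, namely
\[
W^Q_t=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}e_lB_l(t),
\]
where the $B_l$ are independent Wiener processes, and $\mu_0>-2\pi^2$ and $\alpha\in(0,2)$ are unknown. The true value of $\alpha$ is $\alpha^*$. Equation \eqref{spde} is understood in the mild It\^o sense.

Fix $b\in(0,1/2)$. As in \cite{TKU}, the data are the values of $X$ at the points
\[
(i\Delta,\ b+j\delta,\ b+k\delta),\qquad 0\le i\le N,\quad 0\le j,k\le m_1,
\]
where $\Delta=1/N$, $\delta=(1-2b)/m_1$, $m=m_1^2$, and $r=\delta/\sqrt\Delta\in(0,\infty)$ is fixed. We write $\ep=\sqrt\Delta$. For $h\ne0$, the spatial and triple increments of a function $u$ are
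\begin{align*}
\square_hu(t,x)&=u(t,x)-u(t,x-(rh,0))-u(t,x-(0,rh))+u(t,x-(rh,rh)),\\
T_hu(t,x)&=\square_hu(t,x)-\square_hu(t-h^2,x).
\end{align*}
We abbreviate $\sigma_t(x)=\sigma(t,x,X_t(x))$ and $\varsigma_t=\rho\sigma_t$. The fields $f_t$, $\sigma'_t$ and $\sigma''_t$ are defined likewise, the primes denoting derivatives in the last argument. With $\mathcal R=[b,1]\times[b,1-b]^2$, set
\[
I_k=\frac1{|\mathcal R|}\int_{\mathcal R}\varsigma_t(x)^k\,\dd t\dd x\quad(k=2,4),\qquad
I'=\frac1{|\mathcal R|}\int_{\mathcal R}\rho(x)^4\sigma_t(x)^2\sigma'_t(x)^2\,\dd t\dd x .
\]

\subsection{Estimation of the damping parameter $\alpha$}
We work under two conditions.
\begin{description}
\item[{[A1]}] The initial value $\xi$ is measurable, almost surely bounded and independent of $W^Q$.
\item[{[A2]}] The functions $f(t,x,u)$ and $\sigma(t,x,u)$ are smooth on $[0,1]\times\overline D\times\RR$. The derivatives $\pd_uf$ and $\pd_u\sigma$ are bounded, and every partial derivative grows at most polynomially in $u$.
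\end{description}

\begin{rmk}
The model of \cite{TKU} has $f=\theta_0u$ and constant $\sigma$. The condition imposed there on $\xi$ makes its coefficients in the basis $(e_l)$ absolutely summable, so it implies [A1].
\end{rmk}

Fix an integer $J>2+1/\alpha^*$. This only requires a positive lower bound for $\alpha^*$, which the compact parameter space of \cite{TKU} provides. Let $\ZZ$ be the set of grid points with $i\Delta\ge b$ and $2^J\le j,k\le m_1-2^J$, so that $|\ZZ|\sim(1-b)mN$. Define
\[
\mathcal Q_h(z)=\frac{(T_hX(z))^2+(T_{-h}X(z))^2}2,\qquad
V_j=\frac1{|\ZZ|}\sum_{z\in\ZZ}\mathcal Q_{2^j\ep}(z),\quad 0\le j\le J.
\]
The two-scale ratio estimator, which is the counterpart for these statistics of the estimators in \cite{TKU,TKU26}, is
\[
\widetilde\alpha=\log(V_1/V_0)/\log4 .
\]

To motivate the correction, think of $V_j$ as a sum of powers $(4^j\Delta)^{k\alpha+i}$, $k\ge1$, $i\ge0$, plus a fluctuation of order $\Delta^{\alpha+1}$. The coefficients involve $f$, $\sigma$ and $X$, but the exponents involve only $\alpha$. We therefore define $c_0(a),\dots,c_J(a)$ by
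\[
\Pi_a(\lambda)=(\lambda-4^{a+1})^2\prod_{k=1}^{J-2}(\lambda-4^{ka})=\sum_{j=0}^Jc_j(a)\lambda^j ,
\]
and let $\widehat\alpha$ be the solution $a\in(0,2)$ of
\begin{equation}\label{est}
\sum_{j=0}^Jc_j(a)V_j=0
\end{equation}
that is closest to $\widetilde\alpha$. Whenever the definition of an estimator fails, we set it equal to $1$.

The limit law involves the following functions of $(a,\theta)\in(0,2)\times(0,\infty)$. With $\mathsf s(\zeta)=\sin^2(r\zeta_1/2)\sin^2(r\zeta_2/2)$, let
\[
\psi(a,\theta)=\frac4{\pi^2\theta}\int_{\RR^2}\frac{(1-\ee^{-\theta|\zeta|^2})\mathsf s(\zeta)}{|\zeta|^{2+2a}}\dd\zeta,\qquad
\psi_0(a,\theta)=\frac2{\pi^2\theta}\int_{\RR^2}\frac{\mathsf s(\zeta)}{|\zeta|^{2+2a}}\dd\zeta .
\]
For $(\omega,\zeta)\in[-\pi,\pi]^3$ and $\zeta^{(k)}=(\zeta+2\pi k)/r$, let
\begin{align*}
\mathcal S_{a,\theta}(\omega,\zeta)&=\frac1{r^2}\sum_{i\in\mathbb Z}\sum_{k\in\mathbb Z^2}
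\frac{|\zeta^{(k)}|^{-2a}}{(\omega+2\pi i)^2+\theta^2|\zeta^{(k)}|^4},\\
\mathcal T_j(\omega,\zeta)&=64\sin^2(4^j\omega/2)\sin^2(2^j\zeta_1/2)\sin^2(2^j\zeta_2/2).
\end{align*}
Finally, put
\begin{align*}
\Sigma(a,\theta)&=\frac2{(2\pi)^3}\int_{[-\pi,\pi]^3}\Bigl(\sum_{j=0}^Jc_j(a)\mathcal T_j\Bigr)^2\mathcal S_{a,\theta}^2\,\dd\omega\dd\zeta,\\
\mathcal V(a,\theta)&=\frac{\Sigma(a,\theta)}{(1-b)\{4^a\log(4)\,\Pi_a'(4^a)\,\psi(a,\theta)\}^2}.
\end{align*}
The functions $\mathcal T_j\mathcal S_{a,\theta}$ are bounded, locally uniformly in $(a,\theta)$. The trigonometric polynomial $\sum_jc_j\mathcal T_j$ is nonzero because $c_J=1$, and $4^a$ is a simple root of $\Pi_a$. Hence $\mathcal V$ is finite, positive and continuous.

The ratio $\psi/\psi_0$ increases strictly from $0$ to $2$ as a function of $\theta$. Define $\widehat\theta$ and $\widehat{\mathcal V}$ by
\[
\frac{\psi(\widetilde\alpha,\widehat\theta)}{\psi_0(\widetilde\alpha,\widehat\theta)}
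=\frac{\sum_{z\in\ZZ}(T_\ep X(z))^2}{\sum_{z\in\ZZ}(\square_\ep X(z))^2},\qquad
\widehat{\mathcal V}=\mathcal V(\widetilde\alpha,\widehat\theta)\,\frac{\sum_{z\in\ZZ}(T_\ep X(z))^4}{3|\ZZ|V_0^2}.
\]

In both theorems we assume that $\PP(I_2>0)>0$, and limits are taken under $\PP(\,\cdot\mid I_2>0)$ as $N\to\infty$.

\begin{thm}\label{th1}
Assume [A1] and [A2], and let $\alpha^*\in(0,2)$. Then, stably in law,
\[
\sqrt{mN}(\widehat\alpha-\alpha^*)\longrightarrow\frac{\sqrt{\mathcal V(\alpha^*,\theta)\,I_4}}{I_2}\,\mathcal N,
\]
where $\mathcal N$ is standard normal and independent of $(\xi,W^Q)$. Moreover,
\[
\sqrt{mN/\widehat{\mathcal V}}\,(\widehat\alpha-\alpha^*)\stackrel{d}{\to}N(0,1).
\]
\end{thm}

The second result describes the uncorrected ratio. Put $d_a=\Gamma(1-a)/(4^a\pi\Gamma(a))$, with the convention $1/d_1=0$.

\begin{thm}\label{th2}
Assume [A1] and [A2], and let $\alpha=\alpha^*\in(0,1)$. Then
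\[
N^{\alpha}(\widetilde\alpha-\alpha)\pto-\mathcal B(\alpha,\theta)\frac{I'}{I_2},\qquad
\mathcal B(\alpha,\theta)=\frac{4^\alpha-1}{8\theta\alpha^2\log4}\cdot\frac{d_\alpha^2}{d_{2\alpha}}\cdot\frac{\psi(2\alpha,\theta)}{\psi(\alpha,\theta)} .
\]
The constant $\mathcal B(\alpha,\theta)$ vanishes only for $\alpha=1/2$.
\end{thm}

\begin{rmk}\
\begin{enumerate}
\item[(1)] The interval with endpoints $\widehat\alpha\pm1.96\,(\widehat{\mathcal V}/mN)^{1/2}$ has asymptotic level $95\%$. It requires no knowledge of $\theta$, $\vartheta$, $\mu_0$, $f$ or $\sigma$.
\item[(2)] The $Q_1$-Wiener process of \cite{TKU25} is a constant multiple of $W^Q$ for a suitable $\mu_0$, so it is covered as well.
\item[(3)] We do not claim that the variance in Theorem \ref{th1} is the smallest possible. The number of scales grows like $1/\alpha^*$, so small values of $\alpha^*$ require fine grids.
\end{enumerate}
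\end{rmk}

\section{Examples}\label{sec3}
We evaluate the limits in two models. Finite-sample performance is not studied here.

First take the linear equation of \cite{TKU}, in which $\theta=\theta_2$, $\vartheta=(\theta_1,\eta_1)$, $f=\theta_0u$ and $\sigma>0$ is constant. Then $I_2$ and $I_4$ are deterministic, and Theorem \ref{th1} gives
\[
\sqrt{mN}(\widehat\alpha-\alpha^*)\stackrel d\to N\Bigl(0,\ \mathcal V(\alpha^*,\theta)\prod_{i=1}^2k_i\coth k_i\Bigr),\qquad k_i=\frac{(1-2b)\vartheta_i}{2\theta},
\]
where $0\coth0=1$.

Next take the parabolic Anderson model, with $\vartheta=0$, $f=0$ and $\sigma=\sigma_0u$. Here $I'/I_2=\sigma_0^2$, so $N^{\alpha^*}(\widetilde\alpha-\alpha^*)\pto-\sigma_0^2\mathcal B(\alpha^*,\theta)$. For $\alpha^*=1/4$, the error of $\widetilde\alpha$ has exact order $N^{-1/4}$, whereas that of $\widehat\alpha$ with $J=7$ has order $N^{-1}$.

\section{Proofs}\label{sec4}
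We write $\alpha=\alpha^*$ and $\psi=\psi(\alpha,\theta)$, and use the filtration generated by $\xi$ and the $B_l$. By restricting to the events $\{\sup|\xi|\le R\}$, we may assume that $\xi$ is bounded by a constant. Fix $\gamma$ and $P$ with
\[
\alpha/2<\gamma<\alpha\wedge1,\qquad P>2,\qquad \alpha-1>\gamma-2/P .
\]
The constants $c,C>0$ and those implicit in $\lesssim$ do not depend on $\ep$ or on the points considered. The same holds for $\CC$, which denotes a random variable with all moments finite. In the \emph{parabolic order} of a derivative, and in the parabolic degree of a polynomial, time counts twice.

\subsection{Kernels and increments}
Let $\mathsf p_v(x,y)$ be the Dirichlet heat kernel of $\nabla^2$ on $D$, and put
\begin{gather*}
G_v(x,y)=\ee^{-v|\vartheta|^2/(4\theta)}\frac{\rho(x)}{\rho(y)}\mathsf p_{\theta v}(x,y),\qquad
p_v(y)=\frac{\ee^{-|y|^2/(4\theta v)}}{4\pi\theta v},\\
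g_v(y)=p_v(y+v\vartheta),\qquad \bar g_v(y)=v^{-1}\ee^{-c|y|^2/v}.
\end{gather*}
All kernels are zero for $v\le0$. The function $G$ is the Green function of \eqref{spde}. For $w=(t,x)$ we write $G(w;s,y)=G_{t-s}(x,y)$. The method of images gives, for $v\le1$,
\begin{equation}\label{G1}
|\pd_v^j\pd_x^kG_v(x,y)|\lesssim v^{-j-|k|/2}\bar g_v(x-y).
\end{equation}
For $x,y$ in a compact subset of $D$ and an affine function $\mathsf a$, it also gives
\begin{equation}\label{G2}
\frac{G_v(x,y)}{g_v(x-y)}=1+\OO(\ee^{-c/v}),\qquad
\int_DG_v(x,y')\mathsf a(y')\dd y'=\mathsf a(x+v\vartheta)+\OO(\ee^{-c/v}).
\end{equation}
The second relation may be differentiated in $(v,x)$.

The covariance kernel of the noise is
\[
q(y,y')=\frac{\rho(y)\rho(y')}{\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}\ee^{-\mu_0u}\mathsf p_u(y,y')\dd u .
\]
Hence $0\le q(y,y')\lesssim|y-y'|^{2\gamma-2}$, and
\begin{equation}\label{qq}
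\iint\bar g_v(x-y)\bar g_{v'}(x'-y')q(y,y')\dd y\dd y'\lesssim(v\vee v')^{\gamma-1}.
\end{equation}
Put $q_0(y)=d_\alpha|y|^{2\alpha-2}$ if $\alpha\ne1$, and $q_0(y)=-(2\pi)^{-1}\log|y|$ if $\alpha=1$. Then
\begin{equation}\label{qsplit}
q(y,y')=q_1(y,y')q_0(y-y')+q_2(y,y'),\qquad q_1(y,y)=\rho(y)^2,
\end{equation}
with $q_1,q_2\in C^\infty(D\times D)$. Indeed, the range $u\ge1$ and the reflected images contribute smooth functions. In the remaining integral, expand $\ee^{-\mu_0u}$ in powers of $u$ and use the series of the generalized exponential integral \cite[\S8.19]{NIST}.

Let $\langle\cdot,\cdot\rangle$ be the unweighted $L^2$ pairing, and let $\HH$ be the Hilbert space with inner product $\langle k,k'\rangle_\HH=\iint k(y)k'(y')q(y,y')\dd y\dd y'$. Then
\[
\|k\|_\HH=\sup_{\varphi\in\mathcal U}\langle k,\varphi\rangle,\qquad
\mathcal U=\Bigl\{\text{finite sums }\sum_la_l\mu_l^{-\alpha/2}e_l:\ \sum_la_l^2\le1\Bigr\}.
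\]
The set $\mathcal U$ is bounded in $H^\alpha(D)$, hence in $W^{\gamma,P}(D)$ by Sobolev embedding.

By \eqref{qq}, Picard iteration as in \cite{Dal} gives a unique mild solution with uniformly bounded moments. Take $\gamma<\gamma'<\gamma''<\alpha\wedge1$. For $v\le v'$ and $d=|x-x'|+|v-v'|^{1/2}$, \eqref{G1} implies
\[
|G_v(x,y)-G_{v'}(x',y)|\lesssim(d/\sqrt v)^{\gamma'}\{\bar g_v(x-y)+\bar g_{v'}(x'-y)\}.
\]
Combining this with \eqref{qq} for the exponent $\gamma''$, Burkholder's inequality and Kolmogorov's criterion, we get
\begin{equation}\label{hol}
\sup|X|\le\CC,\qquad |X_t(x)-X_s(y)|\le\CC(|t-s|^{1/2}+|x-y|)^\gamma\quad(s,t\ge b/2).
\end{equation}

For $w=(t,x)$, define $U_s(w)=\langle G(w;s,\cdot),X_s\rangle$ if $s<t$, and $U_s(w)=X_t(x)$ if $s\ge t$. This is a continuous semimartingale in $s$, with
\begin{equation}\label{dU}
\dd U_s(w)=\langle G(w;s,\cdot),f_s\rangle\dd s+\langle G(w;s,\cdot)\sigma_s,\dd W^Q_s\rangle .
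\end{equation}

From now on $z=(t,x)\in\ZZ$, $s\le t$ and $h\in\mathbb H=\{\pm2^j\ep:0\le j\le J\}$. We put
\[
\ell=\max\{\sqrt{t-s},\,C_0\ep\},
\]
where the constant $C_0\ge2^{J+1}$ is specified in Section \ref{sec42}. The symbol $\Upsilon$ denotes a deterministic function of $(t-s)/\ep^2$ that equals $1$ on $[C_0^2,\infty)$ and is square integrable on $(0,C_0^2)$. It may change from line to line.

Let $K_{h,z}(s,y)=T_h[G(\cdot\,;s,y)](z)$, and define $K^0_{h,z}$ in the same way with $p$ in place of $G$. By \eqref{G1},
\begin{equation}\label{Kpt}
|K_{h,z}(s,y)|\lesssim(\ep/\ell)^4\sum_{(t',x')}\bar g_{t'-s}(x'-y),
\end{equation}
where the sum runs over the eight nodes of the increment. For Schwartz functions orthogonal to affine functions, set
\begin{equation}\label{riesz}
\langle k,k'\rangle_0=\frac1{(2\pi)^2}\int\widehat k(\zeta)\overline{\widehat{k'}(\zeta)}|\zeta|^{-2\alpha}\dd\zeta=\iint k(y)k'(y')q_0(y-y')\dd y\dd y'.
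\end{equation}

\begin{lem}\label{lem1}
Let $K=K_{h,z}(s)$ and $K'=K_{h',z'}(s)$, and let $\Upsilon'$ refer to $z'=(t',x')$. Then
\begin{equation}\label{KH}
\|K\|_\HH\lesssim\ell^{\alpha-1}(\ep/\ell)^4\Upsilon,\qquad
|\langle K,K'\rangle_\HH|\lesssim\ep^{2\alpha-2}(1+|x-x'|/\ep)^{2\alpha-6}\Upsilon\Upsilon'.
\end{equation}
If $(t-s)/\ep^2$, $(t'-s)/\ep^2$, $(x-x')/\ep$, $h/\ep$ and $h'/\ep$ are fixed, then, uniformly in $x$,
\begin{equation}\label{Klim}
\langle K,K'\rangle_\HH=\rho(x)^2\langle K^0_{h,z}(s),K^0_{h',z'}(s)\rangle_0+o(\ep^{2\alpha-2}).
\end{equation}
In every $L^p(\PP)$, $p<\infty$,
\begin{equation}\label{inc}
T_hU_s(z)=\int_0^s\sigma_u(x)\langle K_{h,z}(u),\dd W_u^Q\rangle+\OO(\ell^{2\gamma}(\ep/\ell)^4)=\OO(\ell^\alpha(\ep/\ell)^4).
\end{equation}
These statements remain true if any $T_h$ is replaced by $\square_h$ and the corresponding exponent $4$ by $2$.
\end{lem}

\begin{proof}
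With $\bar v=v+v'$, the eigenfunction expansion gives
\[
\langle G_v(x,\cdot),G_{v'}(x',\cdot)\rangle_\HH=\int_0^\infty\frac{u^{\alpha-1}\ee^{-\mu_0u}}{\Gamma(\alpha)}\Bigl[\rho(x)\rho(x')\ee^{-\bar v|\vartheta|^2/(4\theta)}\mathsf p_{u+\theta\bar v}(x,x')\Bigr]\dd u .
\]
The range $u\ge1$ contributes a function with bounded derivatives. For $u\le1$, a derivative of parabolic order $j$ of the bracket is $\OO((u+\bar v+|x-x'|^2)^{-1-j/2})$. For $j\ge4$ its integral is therefore $\OO((\bar v+|x-x'|^2)^{\alpha-1-j/2})$.

If $\bar v+|x-x'|^2\ge C\ep^2$, we bound differences by derivatives. We use $j=8$ for the first inequality in \eqref{KH} when $\ell>C_0\ep$, and only the four spatial differences in all other cases. If $\bar v+|x-x'|^2\le C\ep^2$, we use $j=0$ for $u\le\ep^2$ and $j=4$ for $u>\ep^2$. This gives $\OO(\ep^{2\alpha-2}(\ep^2/\bar v)^{1-\gamma})$. Since $\bar v\ge\sqrt{vv'}$, \eqref{KH} follows. Replacing $u$ by $\ep^2u$ and using dominated convergence gives \eqref{Klim}.

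For \eqref{inc}, apply the increment to \eqref{dU}. Let $k=4$ for $T_h$ and $k=2$ for $\square_h$, and let $\ell_u$ be the value of $\ell$ at time $u$. The initial value contributes $\OO(\ep^k)$, and the drift contributes at most $\CC\int_0^s(\ep/\ell_u)^k\dd u$. By \eqref{Kpt}, \eqref{hol} and \eqref{qq}, the error made by replacing $\sigma_u(\cdot)$ with $\sigma_u(x)$ has quadratic variation at most
\[
\CC\int_0^s(\ep/\ell_u)^{2k}\ell_u^{2\gamma}\sum_{t'>u}(t'-u)^{\gamma-1}\dd u\le\CC\ell^{4\gamma}(\ep/\ell)^{2k},
\]
where $t'$ runs over the times of the nodes. All three contributions are thus $\OO(\ell^{2\gamma}(\ep/\ell)^k)$. The main term is bounded by \eqref{KH} and Burkholder's inequality, since $\alpha<k$.
\end{proof}

Let $W^0$ be a cylindrical Wiener process for $\langle\cdot,\cdot\rangle_0$. Define the Gaussian variables
\[
T_hZ_s(z)=\int_{-\infty}^s\langle K^0_{h,z}(u),\dd W^0_u\rangle ,
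\]
define $\square_hZ_s(z)$ similarly, and drop the index when $s=\infty$. The bounds \eqref{KH} hold for $K^0$ by \eqref{Klim} and scaling. The fields $T_hZ$ and $\square_hZ$ are stationary, with variances $\psi|h|^{2\alpha}$ and $\psi_0(\alpha,\theta)|h|^{2\alpha}$. On the grid, the fields $\ep^{-\alpha}T_hZ$ arise by applying the increment filters to the spectral density $\mathcal S_{\alpha,\theta}$. The squared modulus of the filter is $\mathcal T_j$ for $h=\pm2^j\ep$.

\begin{lem}\label{lem2}
Fix $k$ and $R$, and let $\Theta_s(x)$ be a polynomial in $\sigma_s(x)$ and $\sigma'_s(x)$. Let $Y$ be a product of $k$ factors $\ep^{-\alpha}T_{h_i}U_s(z_i)$ or $\ep^{-\alpha}\square_{h_i}U_s(z_i)$, where $z_i=(t_i,x_i)\in\ZZ$, $0\le t_i-s\le R\ep^2$ and $|x_i-x|\le R\ep$. Let $\bar Y$ be the expectation of the same product with $Z$ in place of $U$, and put
\[
Y^\circ(s,x)=\Theta_s(x)\{Y-\varsigma_s(x)^k\bar Y\}.
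\]
Such variables are bounded in $L^2$. Moreover, $\EE[Y^\circ(s,x)Y^\circ(s',x')]\to0$ uniformly on $\{|s-s'|\ge c\}$ and on $\{s=s',\ |x-x'|\ge c\}$, for every $c>0$.
\end{lem}

\begin{proof}
Put $\tau=s-\ep$. By \eqref{inc} at the times $s$ and $\tau$, and by \eqref{hol}, the $i$th factor equals $\sigma_\tau(x)\mathcal N_i+o(1)$ in every $L^p$. Here $\mathcal N_i=\ep^{-\alpha}\int_\tau^s\langle K_i(u),\dd W_u^Q\rangle$, and $K_i$ is the kernel of that factor. The vector $(\mathcal N_i)$ is Gaussian and independent of the past up to $\tau$. By \eqref{KH}, \eqref{Klim} and dominated convergence, its covariance matrix is $\rho(x)^2$ times that of the corresponding variables for $Z$, up to $o(1)$. Thus, in $L^2$,
\[
Y^\circ(s,x)=\Theta_\tau(x)\sigma_\tau(x)^k\Bigl(\prod_i\mathcal N_i-\EE\prod_i\mathcal N_i\Bigr)+o(1).
\]
The leading terms are orthogonal if $|s-s'|\ge\ep$. If $s=s'$ and $|x-x'|\ge c$, the cross covariances of the two Gaussian vectors are $\OO(\ep^{4-2\alpha})$ by \eqref{KH}. Wick's formula then finishes the proof.
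\end{proof}

Taking $s=t$ and averaging over $\ZZ$, we obtain for each fixed $h/\ep$
\begin{equation}\label{lln}
\frac1{|\ZZ|}\sum_{z\in\ZZ}\left(\frac{(T_hX(z))^2}{|h|^{2\alpha}},\frac{(\square_hX(z))^2}{|h|^{2\alpha}},\frac{(T_hX(z))^4}{|h|^{4\alpha}}\right)\pto\bigl(\psi I_2,\ \psi_0(\alpha,\theta)I_2,\ 3\psi^2I_4\bigr).
\end{equation}

\subsection{Expansion and extrapolation}\label{sec42}
Let $\eta\in(0,1)$ and an integer $M\ge3$ be given. Put
\[
\ell_0=\ep^\eta,\qquad \tau=t-\ell_0^2,\qquad C_0=2^J8^M .
\]
Below we always have $\tau\le s<t$, so that $\ell\le\ell_0$ for small $\ep$.

Let $F(\mathbf w,\mathbf u)$ be a smooth function of space-time points $w_a=(t_a,x_a)$ and real numbers $u_a$, whose derivatives have polynomial growth. Write $F[\mathbf w]_s$ for its value at $u_a=U_s(w_a)$, and $\pd_a=\pd/\pd u_a$. By It\^o's formula,
\[
\dd F[\mathbf w]_s=\sum_a\pd_aF[\mathbf w]_s\,\dd U_s(w_a)+\frac12\sum_{a,a'}\pd_a\pd_{a'}F[\mathbf w]_s\,\langle G(w_a;s,\cdot)\sigma_s,G(w_{a'};s,\cdot)\sigma_s\rangle_\HH\,\dd s .
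\]
Since $X_s(y)=U_s(s,y)$, each $\dd s$-term is an integral of an expression of the same form, with one or two additional points at time $s$. The formula can therefore be iterated.

For $h>0$, write $\mathcal Q_h(z)=\int X(w_1)X(w_2)\nu_h(\dd w_1\dd w_2)$ with a finitely supported signed measure $\nu_h$. We call $w_1,w_2$ the \emph{roots}. A \emph{diagram of order $n$} is a list of $n$ vertices. A drift vertex adds one point $(s_i,y_i)$, and a noise vertex adds two points $(s_i,y_i)$ and $(s_i,y_i')$. Each added point $w$ has a parent $w^\uparrow$, which is a root or a point of an earlier vertex. For a function $\Phi$ of all points, let
\[
L_{h,s}(\Phi)=\int\nu_h(\dd w_1\dd w_2)\int_{t>s_1>\dots>s_n>s}\dd\mathbf s\int\dd\mathbf y\ \Phi\prod_{w\text{ added}}G(w^\uparrow;w)\prod_{i\text{ noise}}q(y_i,y_i').
\]
Start from $F=u_1u_2$ and iterate $M$ times. This assigns to each diagram a function $F$ that does not depend on $h$, and gives
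\begin{equation}\label{exp}
\mathcal Q_h(z)=\sum_{n<M}L_{h,\tau}(F[\cdot]_\tau)+\sum_{n=M}L_{h,\tau}(F[\cdot]_{s_M})+\sum_{n<M}\int_\tau^t\langle\Lambda_{h,z}(s),\dd W_s^Q\rangle .
\end{equation}
The sums run over the diagrams of the indicated orders, and
\begin{equation}\label{Lam}
\langle\Lambda_{h,z}(s),\varphi\rangle=L_{h,s}\Bigl(\sum_a\pd_aF[\cdot]_s\,U^\varphi_s(w_a)\Bigr),\qquad U_s^\varphi(w)=\langle G(w;s,\cdot),\sigma_s\varphi\rangle .
\end{equation}
By \eqref{qq}, the measure $L_{h,s}$ has total variation $\OO(\ell^{2n\gamma})$. This also justifies the use of the stochastic Fubini theorem in \eqref{exp}.

We say that $\Phi$ has \emph{size} $A$ if, for points with times in $[t-\ell^2,t]$,
\begin{equation}\label{size}
|\pd\Phi|\lesssim A\,\ell^{-|\pd|}\exp\Bigl(C\sum_a\frac{|x_a-x|}\ell\Bigr)\Bigl\{1+\sum_{a:\,t_a>s}\Bigl(\frac{\ell^2}{t_a-s}\Bigr)^{1/P}\Bigr\}.
\end{equation}
We require this for $\pd$ equal to the identity. If $t-s\ge C_0^2\ep^2$, we also require it for every derivative $\pd$, of parabolic order $|\pd|$, that acts only on points with $t_a\ge t-\ell^2/4$. The constants may depend on $\pd$. Sizes multiply as long as at most one factor needs the term in braces, which will always be the case.

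If $\Phi$ has size $A$, then $L_{h,s}(\Phi)$ converges absolutely and is $\OO(A\ell^{2n\gamma}\Upsilon)$. To see this, integrate the space variables from the last vertex to the first. The Gaussian kernels absorb the exponential weights. By \eqref{qq}, vertex $i$ leaves a factor $\OO(v_i^{\gamma-1})$, where $v_i$ is the distance from $s_i$ to the next larger element of $\{t,t-h^2,s_1,\dots,s_{i-1}\}$. If $t-s\ge C_0^2\ep^2$, the remaining integrals are bounded by Dirichlet integrals. Otherwise, after rescaling, they define $\Upsilon$, which is square integrable by Minkowski's inequality because $P>2$.

Take $\chi\in C_c^\infty(D)$ equal to $1$ near $[b,1-b]^2$. In $L_{h,s}$, insert a factor $\chi(x_a)$ for every point and replace the kernels $G$ by $g$. By \eqref{G2}, the preceding bound and $|1-\chi(y)|\lesssim\ee^{-c/\ell}\ee^{|y-x|/\ell}$, the error is $\OO(A\ee^{-c/\ell_0}\Upsilon)$. The factor $\ee^{-c/\ell_0}$ is smaller than any power of $\ep$, and we omit such errors below. After the splitting \eqref{qsplit}, $L_{h,s}(\Phi)$ becomes a finite sum of terms $L^0_{h,s}(\Psi\Phi)$ of the following kind.
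\begin{itemize}
\item In the \emph{flat diagram} $L^0$, space integrals run over $\RR^2$ and the kernels are $p$. A noise vertex carries either the weight $q_0(y_i-y_i')$, and is then called \emph{singular}, or the weight $1$. All vertices that are not singular, including drift vertices, are called \emph{regular}.
\item The smooth function $\Psi$ collects the cutoffs, the factors $q_1$ or $q_2$, and the ratios $g_v(y)/p_v(y)=\exp\{-\vartheta\cdot y/(2\theta)-v|\vartheta|^2/(4\theta)\}$.
\end{itemize}
Give singular vertices the degree $2\alpha$ and regular vertices the degree $2$. Let $\beta_i$ be the total degree of the first $i$ vertices. The next lemma is the core of the proof.

\begin{lem}\label{lem3}
Consider a flat diagram of order $n<M$. Let $\Pi(\lambda)=\sum_jc_j\lambda^j$ and $\kappa>0$ satisfy one of the following conditions.
\begin{enumerate}
\item[(i)] $\Pi=\Pi_\alpha$, $\kappa>2\alpha+2$, and $(2\alpha+2,\kappa]$ contains no number $2i\alpha+2j$ with integers $i,j\ge0$.
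\item[(ii)] $\alpha<1$, $\Pi(\lambda)=\lambda-4^\alpha$, and either $\kappa<4\alpha$, or $n\le1$ and $\kappa<2\alpha+2$.
\end{enumerate}
If $\Phi$ has size $A$, then
\[
\Bigl|\sum_jc_jL^0_{2^j\ep,s}(\Phi)\Bigr|\lesssim A\,\ell^{\beta_n}|\log\ell|^n(\ep/\ell)^\kappa\,\Upsilon .
\]
\end{lem}

\begin{proof}
Note that $\kappa<6$ in both cases, and that $|q_0(y)|\lesssim|y|^{2\gamma-2}+|y|^2$. If $t-s<C_0^2\ep^2$, rescale all points by $\ell$ and take absolute values as above. We may therefore assume that $\ell^2=t-s$. Move $z$ to the origin and write $R\cdot(t',x')=(R^2t',Rx')$.

\textbf{Step 1: coordinates.}
Split $L^0_{h,s}(\Phi)$ according to the number $k$ of vertices with $s_i>-h^2$, and fix $k$. Let group $k$ consist of the roots and the first $k$ vertices. For $k<i\le n$, let group $i$ consist of vertex $i$. Put
\[
R_k=h,\quad R_i=\sqrt{-s_i}\ \ (k<i\le n),\quad R_{n+1}=\ell,\quad u_i=R_i/R_{i+1}\ \ (k\le i\le n).
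\]
Write each point of group $i$ as $R_i\cdot\omega$. For $\alpha\ne1$, the part under consideration equals
\begin{equation}\label{sector}
2^{n-k}\ell^{\beta_n}\int_{u_k\cdots u_n=h/\ell}H(u)\prod_{i=k}^nu_i^{\beta_i}\one_{(0,1)}(u_i)\prod_{i=k+1}^n\frac{\dd u_i}{u_i}.
\end{equation}
Here $H(u)$ is an integral over the normalized points $\omega$, with the roots distributed according to $\nu_1$. Its integrand is the product of
\begin{itemize}
\item the weights $q_0$ at the normalized points;
\item the kernels $p((u_j\cdots u_{i-1})\cdot\omega^\uparrow-\omega)$, for a point in group $i$ with parent in group $j\le i$;
\item the function $\Phi$, evaluated at $(\ell u_i\cdots u_n)\cdot\omega$ for the points of group $i$.
\end{itemize}
Thus $H$ does not depend on $h$, and the same formula defines it on $(-1,1)^{n-k+1}$.

For $\alpha=1$, substitute $q_0(R_iy)=q_0(y)-(2\pi)^{-1}(\log\ell+\log u_i+\dots+\log u_n)$. We obtain finitely many expressions \eqref{sector} in which some singular vertices have become regular, with additional factors $(\log\ell)^{n'}\prod_i(\log u_i)^{n_i}$. Here $n'\le n$, and $n_i$ is at most the number of regular vertices among the first $i$. For $\alpha\ne1$ we put $n_i=0$.

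\textbf{Step 2: properties of $H$.} Let $\gamma_0=\max\{1-\gamma,1/P\}<1$. We claim the following.
\begin{enumerate}
\item[(a)] For every set $I$ of indices, $H$ is smooth in $(u_i)_{i\in I}\in[-1/2,1/2]^I$. The function $H$ and its derivatives in these variables are $\OO(A\prod_{i\notin I}(1-u_i^2)^{-\gamma_0})$.
\item[(b)] $H$ is even in each $u_i$.
\item[(c)] If the first $i$ vertices are all regular, the Taylor coefficients of $H$ at $u_i=0$ of order less than $4$ vanish. For $i=0$, those of order less than $8$ vanish.
\end{enumerate}
For (a), a kernel that depends on some $u_i$ with $i\in I$ has time argument at least $3/4$. Differentiating it produces only factors of polynomial growth in the normalized points. A point at which $\Phi$ is differentiated has time at least $-\ell^2/4$, so \eqref{size} applies, and the term in braces is $\OO((1-u_n^2)^{-1/P})$. Now integrate from the last vertex to the first. The kernels of a vertex $i>k$ have time arguments at least $1-u_{i-1}^2$, so this vertex leaves a factor $\OO((1-u_{i-1}^2)^{\gamma-1})$. The vertices of group $k$ are also integrated in time and leave a constant.

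For (b), reflect the space coordinates of all points in the groups $j\le i$. The measure $\nu_1$ and the factors internal to these groups are invariant. The other factors depend on these points only after dilation by $u_i$. The reflection therefore has the same effect as $u_i\mapsto-u_i$.

For (c), the same observation shows that the Taylor coefficient of order $j$ of the other factors is a polynomial of parabolic degree $j$ in the points of these groups. Integration against a heat kernel does not raise the degree of a polynomial in the space variables. If the first $i$ vertices are regular and $j<4$, then for fixed times we are left with a polynomial of degree at most $3$ in the positions of the two roots. It is annihilated by $\square_{\pm1}\otimes\square_{\pm1}$. If $i=0$, we use instead that $T_{\pm1}\otimes T_{\pm1}$ annihilates polynomials of parabolic degree less than $8$.

\textbf{Step 3: distributing the factors of $\Pi$.}
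Let $S$ be the operator that doubles $h$, and let $S_i$ double $u_i$. The measure in \eqref{sector} is invariant under multiplicative translations. Hence applying $S$ to \eqref{sector} is the same as applying any one $S_i$ to the integrand. Consequently, $\prod_i\Pi^{(i)}(S)$ acts on the integrand as $\prod_i\Pi^{(i)}(S_i)$, for any polynomials $\Pi^{(i)}$.

By (b), Taylor expansion in $u_i$ produces the terms $u_i^{\beta_i+2j}(\log u_i)^{n_i}$, $j\ge0$. Such a term is annihilated by $(S_i-2^{\beta_i+2j})^{n_i+1}$. We choose $\Pi^{(i)}$ to annihilate all nonzero terms with exponent at most $\kappa$. In case (i) these exponents are at most $2\alpha+2$, and the possibilities are as follows.
\begin{itemize}
\item The first $i$ vertices are all regular, or $i=0$. By (c), all exponents are at least $6$, and nothing is needed.
\item $i=1$ and the vertex is singular. The exponents are $2\alpha$ and $2\alpha+2$. Take $\Pi^{(1)}=(\lambda-4^\alpha)(\lambda-4^{\alpha+1})$.
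\item $i\ge2$ and the first $i$ vertices are all singular. The only possible exponent is $2i\alpha$. It occurs only if $i\le1+1/\alpha$, which implies $i\le J-2$. Take $\Pi^{(i)}=\lambda-4^{i\alpha}$.
\item Both types occur among the first $i$ vertices. The only possible exponent is $2\alpha+2$, and it occurs only if $i=2$. Take $\Pi^{(2)}=\lambda-4^{\alpha+1}$ if $\alpha\ne1$. If $\alpha=1$, then $n_2\le1$ and $J\ge4$, and we take $\Pi^{(2)}=(\lambda-4^{\alpha+1})(\lambda-4^{2\alpha})=(\lambda-16)^2$.
\end{itemize}
All other $\Pi^{(i)}$ equal $1$. In case (ii), the only factor needed is $\Pi^{(1)}=\lambda-4^\alpha$. In every case $\prod_i\Pi^{(i)}$ divides $\Pi$, and each $\Pi^{(i)}$ has degree at most $2$.

\textbf{Step 4: the bound.}
For each $i$ with $u_i\le1/8$, the operator $\Pi^{(i)}(S_i)$ uses only arguments in $(0,1/2]$. We may therefore replace $H$ by its Taylor remainder in all these variables at once. By (a), the transformed integrand is bounded by a constant times
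\[
A\prod_{i=k}^nu_i^{\kappa'}\varpi(u_i),\qquad \varpi(u)=\sum_{j=0}^2(1-2^ju)^{-\gamma_0}\one_{\{2^ju<1\}},
\]
for some $\kappa'>\kappa$. Since $h/\ell\le8^{-M}$, at least one $u_i$ is at most $1/8$, and $\varpi$ is bounded there. Use the other variables as coordinates. They lie in $[h/\ell,1]$, so the integral is
\[
\OO\bigl(A(h/\ell)^{\kappa'}\log^n(\ell/h)\bigr)=\OO(A(\ep/\ell)^\kappa).
\]
The remaining factor of $\Pi$ only forms a fixed linear combination of such integrals.
\end{proof}

It remains to record the sizes of the functions in \eqref{exp} and \eqref{Lam}. By \eqref{G1}, \eqref{G2} and \eqref{hol}, the function $\chi U_s-X_s(x)$ has size $\CC\ell^\gamma$. The chain rule then gives:
\begin{description}
\item[(S1)] $\Psi F[\cdot]_s$ differs by a function of size $\CC\ell^\gamma$ from its value when all points equal $(s,x)$. The same holds for $\Psi\,\pd_aF[\cdot]_s$. The term in braces in \eqref{size} is not needed here.
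\end{description}
For $\varphi\in\mathcal U$, let $\bar\varphi_x$ be the mean of $\varphi$ over the square $D_x$ of side $\delta$ centred at $x$, and put
\[
[\varphi]_x=|\bar\varphi_x|+\ell^{-\gamma}\Bigl(\ell^{-2}\int_D\ee^{-|y-x|/\ell}|\varphi(y)-\bar\varphi_x|^P\dd y\Bigr)^{1/P}.
\]
Jensen's inequality and the bound $\ell^{-2-\gamma P}\ee^{-|y|/\ell}\lesssim|y|^{-2-\gamma P}$ give
\begin{equation}\label{phi1}
\ep^2\sum_x[\varphi]_x^P\lesssim\|\varphi\|^P_{W^{\gamma,P}}\lesssim1 .
\end{equation}
For $v\le\ell^2$ we have $\bar g_v(y)\lesssim v^{-1}\ee^{-|y|/\ell}$, so Jensen's inequality also gives
\begin{equation}\label{phi2}
\int_D\bar g_v(x'-y)|\varphi(y)-\bar\varphi_x|\dd y\lesssim(\ell^2/v)^{1/P}\ee^{|x'-x|/\ell}\ell^\gamma[\varphi]_x .
\end{equation}
Writing $\sigma_s\varphi-\sigma_s(x)\bar\varphi_x=\sigma_s(\varphi-\bar\varphi_x)+(\sigma_s-\sigma_s(x))\bar\varphi_x$, we conclude:
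\begin{description}
\item[(S2)] $\chi(x_a)U_s^\varphi(w_a)-\one_{\{t_a>s\}}\sigma_s(x)\bar\varphi_x$ has size $\CC\ell^\gamma[\varphi]_x$.
\end{description}

\subsection{Proofs of the theorems}
\begin{proof}[\bf Proof of Theorem \ref{th1}]
Take $\kappa$ as in Lemma \ref{lem3}(i). Choose $\eta$ with $(1-\eta)\kappa>2\alpha+2$, and then $M$ with $2M\gamma\eta>2\alpha+2$. Put $c_j=c_j(\alpha)$, and $c_h=c_j$ for $h=\pm2^j\ep$. In Steps 1--5 we prove that, stably in law,
\begin{equation}\label{clt}
\Xi:=\ep^{2-2\alpha}\sum_{z\in\ZZ}\sum_{j=0}^Jc_j\mathcal Q_{2^j\ep}(z)\longrightarrow\bigl(r^{-2}|\mathcal R|\,\Sigma(\alpha,\theta)I_4\bigr)^{1/2}\mathcal N .
\end{equation}

\textbf{Step 1: reduction to a stochastic integral.}
Insert \eqref{exp} into $\Xi$. For each $z$, the first sum contributes at most $\CC\ep^{(1-\eta)\kappa}$ to $\sum_jc_j\mathcal Q_{2^j\ep}(z)$, by Lemma \ref{lem3} and (S1). The second sum contributes at most $\CC\ep^{2M\gamma\eta}$. Since $|\ZZ|\lesssim\ep^{-4}$, both contribute $o_\PP(1)$ to $\Xi$.

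Call a family of integrands $R_z(s)$, $\tau<s<t$, \emph{negligible} if for some $\iota>0$
\[
|\langle R_z(s),\varphi\rangle|\le\CC_{z,s}[\varphi]_x\,\ell^{2\alpha+\iota}(\ep/\ell)^\kappa\Upsilon\qquad(\varphi\in\mathcal U),
\]
where the variables $\CC_{z,s}$ are bounded in $L^2$ and do not depend on $\varphi$. In this case \eqref{phi1} and the Cauchy--Schwarz inequality in $x$ give
\begin{equation}\label{neg}
\Bigl(\EE\Bigl\|\ep^{2-2\alpha}\sum_zR_z(s)\Bigr\|_\HH^2\Bigr)^{1/2}\lesssim\ell_0^\iota\sum_t(\ep/\ell)^{\kappa-2\alpha}\Upsilon .
\end{equation}
Here and below, $t$ runs over the times of $\ZZ$ in $(s,s+\ell_0^2)$. Since $\kappa-2\alpha>2$, the last sum is bounded in $L^2(\dd s)$. Negligible integrands therefore contribute $o_\PP(1)$ to $\Xi$.

\textbf{Step 2: diagrams of positive order.}
For each flat diagram we examine $\sum_jc_j\Lambda_{2^j\ep,z}(s)$, using Lemma \ref{lem3}, (S1) and (S2). If $n\ge2$, then $\beta_n\ge4(\alpha\wedge1)>2\alpha$, and the integrand is negligible.

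Let $n=1$ and let the vertex be regular. Up to exchanging the roots, there are two possibilities. For a drift vertex with parent $w_1$, we have $F=u_2f(w_3,u_3)$. For a noise vertex with parents $w_1,w_2$, we have $F=\frac12\sigma(w_3,u_3)\sigma(w_4,u_4)$. In the second case, replace $q_2(y,y')$ by $q_2(y,x)+q_2(x,y')-q_2(x,x)$. The error has size $\ell^2$.

The function to be integrated is then a sum of products $\Phi_1\Phi_2$, where $\Phi_a$ depends only on the root $w_a$ and its child, if it has one. By (S1) and (S2), each factor is a function of the times alone, plus a function of size $\CC\ell^\gamma$ or $\CC\ell^\gamma[\varphi]_x$. If either factor is a function of the times alone, the flat diagram vanishes, because $\int p_v=1$ and $\square_h1=0$. What remains has size $\CC\ell^{2\gamma}[\varphi]_x$. Since $\beta_1+2\gamma=2+2\gamma>2\alpha$, this integrand is negligible.

Let $n=1$ and let the vertex be singular. Then $\beta_1=2\alpha$, so freezing the function by (S1) and (S2) causes a negligible error. With $E_h(v)=\int_{t-v}^t\|K^0_{h,z}(u)\|_0^2\dd u$, the two diagrams of this type leave the functional
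\begin{equation}\label{one}
\varphi\mapsto\bar\varphi_x\,\sigma'_s(x)\,\varsigma_s(x)^2\sum_{h\in\mathbb H}c_hE_h(t-s).
\end{equation}

\textbf{Step 3: the diagram of order zero.}
This diagram gives $\sum_{h\in\mathbb H}c_hT_hU_s(z)\langle K,\sigma_s\varphi\rangle$, where $K=K_{h,z}(s)$. We have
\[
\sigma_s\varphi=\sigma_s(x)\varphi+\bar\varphi_x(\sigma_s-\sigma_s(x))+(\sigma_s-\sigma_s(x))(\varphi-\bar\varphi_x).
\]
By Taylor's formula, $\sigma_s(y)-\sigma_s(x)$ equals $\sigma'_s(x)X_s(y)$ plus an affine function of $y$ plus $\OO(\CC|y-x|^{2\gamma})$. By \eqref{G2}, $K$ annihilates affine functions up to an exponentially small error. Hence \eqref{Kpt} and \eqref{phi2} give
\[
\langle K,\sigma_s\varphi\rangle=\sigma_s(x)\langle K,\varphi\rangle+\bar\varphi_x\sigma'_s(x)\langle K,X_s\rangle+\OO\bigl(\CC[\varphi]_x\ell^{2\gamma}(\ep/\ell)^4\Upsilon\bigr).
\]
After multiplication by $T_hU_s(z)$ the error is negligible, by \eqref{inc} and $2\gamma>\alpha$. The first term produces the integrand
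\[
\Lambda^*(s)=\ep^{2-2\alpha}\sum_z\sum_{h\in\mathbb H}c_h\,\sigma_s(x)\,T_hU_s(z)\,K_{h,z}(s).
\]
The second term, together with \eqref{one}, produces
\begin{equation}\label{low}
\varphi\mapsto\ep^{2-2\alpha}\sum_z\bar\varphi_x\sigma_s'(x)\sum_{h\in\mathbb H}c_h\bigl\{T_hU_s(z)\langle K,X_s\rangle+\varsigma_s(x)^2E_h(t-s)\bigr\}.
\end{equation}

\textbf{Step 4: cancellation in \eqref{low}.}
The quantity $\langle K,X_s\rangle$ equals $T_hU_s(z)$ if $t-s>h^2$, and $\square_hU_s(z)$ if $t-s<h^2$. Accordingly, let $\mathsf m_h(t-s)$ be $\EE[(T_hZ_s(z))^2]$ in the first case and $\EE[T_hZ_s(z)\square_hZ_s(z)]$ in the second. We always have $\EE[(T_hZ_s(z))^2]=\psi|h|^{2\alpha}-E_h(t-s)$. In the second case, $\square_hZ_s(z)=T_hZ_s(z)+\square_hZ(t-h^2,x)$. The martingale property and stationarity then give
\[
\EE[T_hZ_s(z)\,\square_hZ(t-h^2,x)]=\EE[T_hZ(z)\,\square_hZ(t-h^2,x)]=-\tfrac12\psi|h|^{2\alpha}.
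\]
Therefore
\[
\mathsf m_h(t-s)+E_h(t-s)=\psi|h|^{2\alpha}\bigl(1-\tfrac12\one_{\{t-s<h^2\}}\bigr).
\]
For almost every $s\in[b,1-4^J\Delta]$, the interval $(s,s+h^2)$ contains exactly $h^2/\Delta$ times of $\ZZ$. For $s<b-4^J\Delta$ it contains none. Since $\Pi_\alpha(4^\alpha)=\Pi_\alpha(4^{\alpha+1})=0$, we get
\[
\ep^{-2\alpha}\sum_t\sum_{h\in\mathbb H}c_h\{\mathsf m_h(t-s)+E_h(t-s)\}=0
\]
outside a set of times $s$ of measure $\OO(\Delta)$. On that set the left side is bounded.

We may thus replace \eqref{low} by the function $r^{-2}\sum_x\mathcal Y_s(x)\one_{D_x}$, where
\[
\mathcal Y_s(x)=\ep^{-2\alpha}\sigma_s'(x)\sum_t\sum_{h\in\mathbb H}c_h\bigl\{T_hU_s(z)\langle K,X_s\rangle-\varsigma_s(x)^2\mathsf m_h(t-s)\bigr\}.
\]
By \eqref{inc}, the term with $\lceil(t-s)/\Delta\rceil=i$ has $L^2$ norm $\OO(i^{\alpha-4})$, which is summable. By Lemma \ref{lem2}, $\EE[\mathcal Y_s(x)\mathcal Y_s(x')]$ is therefore bounded and tends to zero uniformly on $\{|x-x'|\ge c\}$. Since $q$ is integrable, the expected squared $\HH$-norm of the function tends to zero. We have proved
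\[
\Xi=\mathcal M_1+o_\PP(1),\qquad \mathcal M_{t_0}=\int_0^{t_0}\langle\Lambda^*(s),\dd W^Q_s\rangle .
\]

\textbf{Step 5: the martingale limit.}
We use the following case of \cite[Theorem IX.7.3]{JS}. Suppose that continuous square integrable martingales $\mathcal M$, starting at zero, satisfy $\langle\mathcal M\rangle_{t_0}\pto A_{t_0}$ with $A$ continuous, and $\langle\mathcal M,\mathcal M'\rangle_{t_0}\pto0$, for every $t_0$ and every fixed bounded martingale $\mathcal M'$. Then $\mathcal M_1$ converges stably to $\sqrt{A_1}\,\mathcal N$.

The quadratic variation $\langle\mathcal M\rangle_{t_0}$ equals
\[
\ep^{4-4\alpha}\int_0^{t_0}\sum_{z,z',h,h'}c_hc_{h'}\sigma_s(x)\sigma_s(x')\,T_hU_s(z)\,T_{h'}U_s(z')\,\langle K_{h,z}(s),K_{h',z'}(s)\rangle_\HH\,\dd s .
\]
Put $i=\lceil(t-s)/\Delta\rceil$ and $i'=\lceil(t'-s)/\Delta\rceil$. By Lemma \ref{lem1}, a summand, including the prefactor, has $L^1$ norm at most
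\[
C\ep^2(ii')^{-(4-\alpha)/2}(1+|x-x'|/\ep)^{2\alpha-6}\Upsilon\Upsilon'.
\]
Since $\alpha<2$, this is summable in $i$, $i'$ and $x'$. Up to an error that vanishes as $R\to\infty$, uniformly in $\ep$, we may restrict the sum to $i,i'\le R$ and $|x-x'|\le R\ep$.

Put $\mathsf c(s)=\EE[T_hZ_s(z)T_{h'}Z_s(z')]$. In the restricted sum, Lemma \ref{lem2} allows us to replace the product of increments by $\varsigma_s(x)^2\mathsf c(s)$. By \eqref{Klim}, we may replace the inner product by $\rho(x)^2\,\dd\mathsf c(s)/\dd s$. By \eqref{hol}, we may evaluate all coefficients at $z$. The same summable bounds hold for $Z$, so the restriction can then be removed.

Now $\int\mathsf c\,\dd\mathsf c=\mathsf c(\infty)^2/2$. Summing over the whole lattice, Parseval's identity gives
\[
\frac{\ep^{-4\alpha}}2\sum_{z'}\sum_{h,h'\in\mathbb H}c_hc_{h'}\bigl(\EE[T_hZ(z)T_{h'}Z(z')]\bigr)^2=\Sigma(\alpha,\theta).
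\]
A grid cell has volume $r^2\ep^4$. Hence
\[
\langle\mathcal M\rangle_{t_0}\pto r^{-2}\Sigma(\alpha,\theta)\int_{\mathcal R\cap\{t\le t_0\}}\varsigma_t(x)^4\dd t\dd x ,
\]
and $\EE\langle\mathcal M\rangle_1$ is bounded.

For fixed $l$, we have $\langle K_{h,z}(s),e_l\rangle=\OO(\ep^2)$, because $e_l$ is a smooth eigenfunction. By \eqref{inc}, $\langle\Lambda^*(s),e_l\rangle=\OO(\ep^{2-\alpha})$ in $L^2$, uniformly in $s$. By martingale representation, every bounded martingale is an $L^2$ limit of its initial value plus finite sums of integrals of bounded processes against the $B_l$. Thus $\langle\mathcal M,\mathcal M'\rangle_{t_0}\pto0$, and \eqref{clt} follows.

\textbf{Step 6: the estimator.}
We work on $\{I_2>0\}$. By \eqref{lln}, $V_j/V_0\pto4^{j\alpha}$, and in particular $\widetilde\alpha\pto\alpha$. The function $\mathcal E(a)=\sum_jc_j(a)V_j/V_0$ converges in probability to $\Pi_a(4^\alpha)$, locally uniformly and together with its derivative. The limit vanishes at $a=\alpha$, where its derivative is $-4^\alpha\log(4)\Pi_\alpha'(4^\alpha)\ne0$.

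With probability tending to one, \eqref{est} therefore has exactly one solution in a small fixed neighbourhood of $\alpha$. This solution is consistent and equals $\widehat\alpha$. Since $\ep^4|\ZZ|\to r^{-2}|\mathcal R|$, \eqref{clt} and \eqref{lln} give, stably in law,
\[
\sqrt{|\ZZ|}\,\mathcal E(\alpha)=\frac{\Xi}{\ep^2\sqrt{|\ZZ|}\;\ep^{-2\alpha}V_0}\longrightarrow\frac{\sqrt{\Sigma(\alpha,\theta)I_4}}{\psi I_2}\,\mathcal N .
\]
The mean value theorem and $|\ZZ|\sim(1-b)mN$ yield the first assertion. Finally, \eqref{lln} and the strict monotonicity of $\psi/\psi_0$ give $\widehat\theta\pto\theta$ and $\widehat{\mathcal V}\pto\mathcal V(\alpha,\theta)I_4/I_2^2$. The second assertion follows from stable convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Choose $\kappa_1\in(4\alpha,2\alpha+2)$, then $\eta$ with $(1-\eta)\kappa_1>4\alpha$, and then $M$ with $2M\gamma\eta>4\alpha$. Finally take $\kappa<4\alpha$ sufficiently close to $4\alpha$. We insert \eqref{exp} into $V_1-4^\alpha V_0$.

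\textbf{Step 1: terms that are $o_\PP(\ep^{4\alpha})$.}
The terms of order $M$ are at most $\CC\ep^{2M\gamma\eta}$.

The stochastic integral of order zero contributes $\OO_\PP(\ep^{2\alpha+2})$. Indeed, the decomposition in Step 3 of the previous proof, and the summable bounds in Steps 4 and 5, hold for arbitrary coefficients $c_h$.

For the stochastic integrals of positive order we have $\beta_n\ge2\alpha$. Lemma \ref{lem3}(ii) and the argument for \eqref{neg} bound their contribution in $L^2$ by a constant times
\[
|\log\ep|^M\Bigl\|\ep^2\sum_t\ell^{2\alpha}(\ep/\ell)^\kappa\Upsilon\Bigr\|_{L^2(\dd s)}\lesssim|\log\ep|^M\ep^\kappa\ell_0^{2+2\alpha-\kappa}=o(\ep^{4\alpha}).
\]

In the first sum of \eqref{exp}, the diagrams of order at most one contribute at most $\CC\ep^{(1-\eta)\kappa_1}$. Those with $\beta_n>4\alpha$ contribute at most $\CC\ep^\kappa\ell_0^{4\alpha+\iota-\kappa}$, for some $\iota>0$ that does not depend on $\kappa$. The remaining diagrams have exactly two vertices, both singular. By (S1), freezing their coefficients at $(\tau,x)$ causes an error of the last form. All these terms are $o_\PP(\ep^{4\alpha})$.

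\textbf{Step 2: the leading term.}
Put $A_v(y)=\int_0^v(p_{2u}*q_0)(y)\dd u$, and let $K^0_v=K^0_{h,z}(t-v,\cdot)$. The frozen diagrams contribute to $\mathcal Q_h(z)$ the quantity
\[
\rho^4\int_0^{\ell_0^2}\!\iint K_v^0(y)K_v^0(y')q_0(y-y')\bigl\{\sigma^3\sigma''A_{\ell_0^2-v}(0)+(\sigma\sigma')^2A_{\ell_0^2-v}(y-y')\bigr\}\dd y\dd y'\dd v ,
\]
where the coefficients are evaluated at $(\tau,x)$. By Fourier transformation, $A_v(0)=A_1(0)v^\alpha$ and
\[
0\le A_v(0)-A_v(y)\uparrow\frac{d_\alpha}{8\theta\alpha^2}|y|^{2\alpha}\qquad(v\to\infty).
\]
We write $A_v(y)=A_v(0)-\{A_v(0)-A_v(y)\}$.

For the terms containing $A_{\ell_0^2-v}(0)$, use $|(\ell_0^2-v)_+^\alpha-\ell_0^{2\alpha}|\le v\ell_0^{2\alpha-2}$ and $\int_0^\infty v\|K_v^0\|_0^2\dd v\lesssim\ep^{2\alpha+2}$. These terms are multiples of
\[
\psi h^{2\alpha}\ell_0^{2\alpha}+\OO(\ep^{2\alpha+2}\ell_0^{2\alpha-2}).
\]
The first part cancels in $V_1-4^\alpha V_0$, and the second is $o(\ep^{4\alpha})$.

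In the remaining term, rescale by $h$ and apply dominated convergence, using the analogue of \eqref{Kpt} for $K^0$. The limiting integral contains the kernel $|y-y'|^{4\alpha-2}$. By \eqref{riesz} with $2\alpha$ in place of $\alpha$, the term equals
\[
-\rho^4(\sigma\sigma')^2h^{4\alpha}\Bigl\{\frac{d_\alpha^2}{8\theta\alpha^2}\cdot\frac{\psi(2\alpha,\theta)}{d_{2\alpha}}+o(1)\Bigr\}.
\]
For $\alpha=1/2$ the kernel is constant and the integral vanishes, in agreement with $1/d_1=0$. Averaging over $\ZZ$ gives
\[
\ep^{-4\alpha}(V_1-4^\alpha V_0)\pto-(16^\alpha-4^\alpha)\frac{d_\alpha^2\,\psi(2\alpha,\theta)}{8\theta\alpha^2d_{2\alpha}}\,I'.
\]
The theorem now follows from $\ep^{-2\alpha}V_0\pto\psi I_2$ and
\[
\widetilde\alpha-\alpha=\frac1{\log4}\log\Bigl(1+\frac{V_1-4^\alpha V_0}{4^\alpha V_0}\Bigr).\qedhere
\]
\end{proof}

\end{document}
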